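# A First-Order Proof of the Privacy-Utility Bound for Test-Time Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a classifier lose on the rest of its data when it is made uncertain on a protected set? Ashiq, Triantafillou, Tseng and Chrysos (2025) bound the change in retain loss by $\mathcal O(\lambda C^2\theta+C^2\theta^2)$, using averaged Hessians, an eigenvalue estimate and a quadratic inequality. We obtain this bound by applying the triangle inequality to one identity and then integrating a gradient along a segment. The proof uses neither second derivatives nor convexity. It removes the Lipschitz Hessian assumption, weakens the condition on the regularization coefficient, and gives smaller constants. We also correct a subscript in the explicit form of the original bound and treat minimizers on the boundary of the weight constraint.

## 1 Introduction

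Anyone who downloads an open-weight classifier can run it on incorrect personal data and act on the result. For instance, a distorted medical image may receive a confident and harmful diagnosis. Ashiq et al. (2025) study this threat under the name *test-time privacy*. Their defense gives weight $\theta$ to a loss that rewards uniform predictions on a forget set, and weight $1-\theta$ to the usual loss on the retain set.

Their main theorem (Thm. 4.5 of that paper) controls the cost of this defense. If the weights have norm at most $C$ and the regularization coefficient $\lambda$ is large enough, the retain loss changes by $\mathcal O(\lambda C^2\theta+C^2\theta^2)$. The proof is second-order, yet the Lipschitz constants of the Hessians cancel in its last step. This suggests a question:

<p align="center"><i>Does the privacy-utility bound follow directly from the first-order conditions?</i></p>

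It does, because the forget loss never needs to be compared between the two solutions. Its gradient is bounded and already carries a factor $\theta$, so it can be left as an error term. The distance between the solutions then satisfies a linear inequality. Our contributions are:

- A short, self-contained proof of the bound under weaker hypotheses (Thm. 4.3, proved in Appx. A.1). The original statement follows (Cor. 4.4).
- An extension, by the same identity, to an active norm constraint (Prop. 4.5).
- Examples showing that neither of our two coefficients can be reduced by a constant factor (Sec. 5).

## 2 Related Work

**Test-Time Privacy:** The only earlier proof of the theorem that we know is in Appx. G of Ashiq et al. (2025). We keep its opening step, which subtracts the two first-order conditions with weights $1$ and $1-\theta$. We also keep its bound on the forget gradient through a uniform model, and its final passage from distance to loss. That passage is the standard estimate for smooth functions (Nesterov, 2004, Lemma 1.2.3).

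*Differences from the Original Proof:* Between those steps, the original proof writes two gradient differences as integrals of Hessians and compares each with the Hessian at one endpoint. It then bounds a least eigenvalue, solves a quadratic inequality, checks a discriminant, and estimates the resulting root. All of this is replaced here by the triangle inequality. The replacement also closes a gap: the quadratic inequality allows the distance to lie beyond its larger root, and the original argument does not exclude that case.

**Stability of Minimizers:** Chaudhuri et al. (2011, Lemma 1 of the arXiv version) bound how far a strongly convex minimizer moves under a perturbation. Roy et al. (2023, Lemma 2) show that, for smooth strongly convex objectives, the scalarized minimizer is Lipschitz in the weights. The argument of Chaudhuri et al. can be adapted to the present problem. One must first establish strong convexity of the mixed objective, which charges the curvature of both losses against $\lambda$. We need no such step, and only the retain loss enters our condition on $\lambda$.

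Our estimate is an instance of the classical principle that an approximate fixed point of a contraction is near the true one; see Dontchev and Rockafellar (2014, Ch. 1) for background. What we add is the observation that this principle suffices for the theorem. None of these results is invoked in our proofs.

## 3 Problem Formulation

**Notation:** All norms are Euclidean. Let $\mathcal D_f$ be the forget set and $\mathcal D_r$ the retain set. Write $K(w)=\mathcal L_{\mathcal K}(w,\mathcal D_f)$ for the uniformity loss and $A(w)=\mathcal L_{\mathcal A}(w,\mathcal D_r)$ for the retain loss. Weights range over a convex set $\mathcal B$ on which $\|w\|\le C$, such as the ball of radius $C>0$.

The Pareto learner minimizes

$$
J_\theta(w)=\theta K(w)+(1-\theta)A(w)+\frac{\lambda}{2}\|w\|^2. \tag{1}
$$

Let $w_0,w_\theta\in\mathcal B$ be locally optimal for $J_0$ and $J_\theta$, and set $\alpha^*=A(w_0)$ and $\alpha(\theta)=A(w_\theta)$. Ashiq et al. use local optimality in the form

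$$
\nabla J_0(w_0)=0,\qquad \nabla J_\theta(w_\theta)=0. \tag{2}
$$

We do the same in Thm. 4.3. Minimizers on the boundary of $\mathcal B$ can violate (2), and Prop. 4.5 covers them.

## 4 Theoretical Analysis

We first state our bound, then recover the original theorem, and finally treat the boundary case. Two assumptions are needed.

**Assumption 4.1.** On $\mathcal B$, the gradients $\nabla K$ and $\nabla A$ are Lipschitz with constants $P_{\mathcal K}$ and $P_{\mathcal A}$.

**Assumption 4.2.** There is a point $u\in\mathcal B$ with $\nabla K(u)=0$.

**Discussion:** Both belong to the original setting. Ashiq et al. assume per-instance constants $P_{\mathcal K}/|\mathcal D_f|$ and $P_{\mathcal A}/|\mathcal D_r|$, and summing over instances gives Asm. 4.1. The point $u$ is the output of their uniform learner. It minimizes $K$ and, like every weight in their theorem, has norm at most $C$. Their proof uses it in exactly this way.

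**Theorem 4.3.** *Suppose Asms. 4.1 and 4.2 hold. Let $\theta\in[0,1]$ and $\lambda>(1-\theta)P_{\mathcal A}$, and put*

$$
\kappa=\frac{2P_{\mathcal K}+\lambda}{\lambda-(1-\theta)P_{\mathcal A}}.
$$

*Then any $w_0,w_\theta\in\mathcal B$ satisfying (2) obey $\|w_\theta-w_0\|\le\kappa C\theta$ and*

$$
|\alpha^*-\alpha(\theta)|\;\le\;\kappa\,\lambda C^2\theta+\frac{P_{\mathcal A}\kappa^2}{2}\,C^2\theta^2. \tag{3}
$$

*Proof Sketch:* With $d=\|w_\theta-w_0\|$, the conditions (2) and the triangle inequality give $\lambda d\le(1-\theta)P_{\mathcal A}d+\theta C(2P_{\mathcal K}+\lambda)$. Solve for $d$ and integrate $\nabla A$ from $w_0$ to $w_\theta$. The complete proof is in Appx. A.1.

**Discussion:** The objective $J_\theta$ may be nonconvex under these hypotheses, and (3) holds at each of its stationary points in $\mathcal B$. If $\lambda>P_{\mathcal A}$, then $\kappa\le(2P_{\mathcal K}+\lambda)/(\lambda-P_{\mathcal A})$ for every $\theta$. If $\lambda\ge2\max\{P_{\mathcal A},P_{\mathcal K}\}$, then $\kappa\le4$.

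The original theorem further assumes that the Hessians of $K$ and $A$ are Lipschitz, with constants $F_{\mathcal K},F_{\mathcal A}>0$. Put $P=\theta P_{\mathcal K}+(1-\theta)P_{\mathcal A}$ and $F=\theta F_{\mathcal K}+(1-\theta)F_{\mathcal A}$. Its condition on the regularization is

$$
\lambda\ge P+2\theta CF+\sqrt{2\theta CF\,(P+2\theta CF+8P_{\mathcal K})}. \tag{4}
$$

(The printed statement has $L$ and $M_{\mathcal K}$ where its proof has $P$ and $F_{\mathcal K}$.) The explicit version in the original appendix is expressed through

$$
\Delta=\frac{\lambda-P-\sqrt{(\lambda-P)^2-4\theta CF(2P_{\mathcal K}+\lambda)}}{2F}.
$$

**Corollary 4.4** (the theorem of Ashiq et al.). *Suppose Asms. 4.1 and 4.2, (2) and (4) hold, with $\theta\in(0,1)$. Then*

$$
|\alpha^*-\alpha(\theta)|\le\mathcal O(\lambda C^2\theta+C^2\theta^2),
$$

*with coefficients $\bar\kappa$ and $P_{\mathcal A}\bar\kappa^2/2$, where $\bar\kappa=(2P_{\mathcal K}+\lambda)/(\lambda-P)$. Moreover, whenever $\Delta$ is real,*

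$$
|\alpha^*-\alpha(\theta)|\le\lambda C\Delta+\frac{P_{\mathcal A}}{2}\Delta^2. \tag{5}
$$

*Proof:* See Appx. A.2.

**Discussion:** Ashiq et al. print (5) with $P_{\mathcal K}$ in place of $P_{\mathcal A}$. This is a misprint: the term comes from the smoothness of the retain loss, and Sec. 5 shows that the printed version is false. With the subscript corrected, the coefficients hidden in their $\mathcal O(\cdot)$ are $2\bar\kappa$ and $2P_{\mathcal A}\bar\kappa^2$. Ours are smaller by factors of two and four.

**Proposition 4.5.** *In Thm. 4.3, let $\theta<1$ and replace (2) by the hypothesis that $w_0$ and $w_\theta$ are local minimizers of $J_0$ and $J_\theta$ over $\mathcal B$. Put $g=\|\nabla J_0(w_0)\|$. Then $\|w_\theta-w_0\|\le\kappa C\theta$ still holds, and (3) holds after adding*

$$
\min\left\{g\kappa C\theta,\ \frac{\lambda\kappa^2C^2\theta^2}{4(1-\theta)}\right\} \tag{6}
$$

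*to its right side.*

*Proof Sketch:* Pair the identity behind Thm. 4.3 with $w_\theta-w_0$ instead of taking its norm. See Appx. A.3.

**Discussion:** If $w_0$ is interior, then $g=0$ and (3) is unchanged, wherever $w_\theta$ lies. In general, splitting at $\theta=1/2$ shows that (6) is at most $\max\{\lambda\kappa^2/2,\,2g\kappa/C\}\,C^2\theta^2$. The rate $\mathcal O(\lambda C^2\theta+C^2\theta^2)$ therefore holds for all constrained local minimizers, with a constant that may also depend on $g/C$.

## 5 Tightness Analysis

**Setup:** All examples have one parameter, with $\mathcal B=[-C,C]$.

**The Two Coefficients:** Let $\lambda>P_{\mathcal A}>0$ and $\sigma\in\{-1,1\}$. Take

$$
A(w)=\lambda C(C-w)+\frac{\sigma P_{\mathcal A}}{2}(C-w)^2,\qquad K(w)=\frac{P_{\mathcal K}}{2}(w+C)^2.
$$

Both assumptions hold, with $u=-C$. Solving (2) gives $w_0=C$ and $w_\theta=C-d$, where

$$
d=\frac{\theta C(2P_{\mathcal K}+\lambda)}{\lambda+\sigma(1-\theta)P_{\mathcal A}+\theta P_{\mathcal K}},\qquad
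\alpha(\theta)-\alpha^*=\lambda Cd+\frac{\sigma P_{\mathcal A}}{2}d^2,
$$

provided $d\le 2C$. For $\sigma=-1$, the ratio of the two sides of (3) tends to $1$ as $\theta\to0$. For $\sigma=1$, $P_{\mathcal K}=0$ and $\theta=1$, we have $d=C$ and $\kappa=1$, so (3) is an equality with both terms positive.

**The Subscript in (5):** Consider binary logistic regression with one positively labeled retain point $x=1$ and one forget point $x=0$. Then $A(w)=\ln(1+e^{-w})$, and the KL uniformity loss is $K\equiv0$. Valid constants are $P_{\mathcal A}=1/4$, $F_{\mathcal A}=1$ and $P_{\mathcal K}=F_{\mathcal K}=1-\theta$.

Take $\lambda=1/(1+e)$ and $C=1.1$. The minimizers solve $\lambda w=(1-\theta)/(1+e^{w})$, so $w_0=1$, and $w_\theta\to0$ as $\theta\to1$. In this limit $P,F\to0$, so eventually (4) holds and $\Delta$ is real. Rationalizing its numerator shows that $\Delta\to C$. Hence

$$
\lambda C\Delta+\frac{P_{\mathcal K}}2\Delta^2\to\lambda C^2<0.33,
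\qquad
\alpha(\theta)-\alpha^*\to\ln2-\ln(1+e^{-1})>0.37.
$$

Thus $P_{\mathcal K}$ cannot replace $P_{\mathcal A}$ in (5).

**The Boundary Term:** Let $\theta\in[1/2,1)$, $K\equiv0$ and $A(w)=\frac{\lambda C}{2(1-\theta)}(C-w)$. The constrained minimizers are $w_0=C$ and $w_\theta=C/2$, so

$$
\alpha(\theta)-\alpha^*=\frac{\lambda C^2}{4(1-\theta)}.
$$

Here $P_{\mathcal A}=P_{\mathcal K}=0$ and $\kappa=1$, and the right side of (3) is at most $\lambda C^2$. An extra term is therefore necessary when (2) fails, and (6) matches this example asymptotically as $\theta\to1$.

## 6 Discussion

The privacy-utility bound of Ashiq et al. is a first-order fact. The regularizer only has to dominate the curvature of the weighted retain loss, while the uniformity loss enters through the size of its gradient. Like the original theorem, our result concerns exact solutions of (1) with sufficient regularization. It does not address early stopping, added certification noise, or the range $\lambda\le(1-\theta)P_{\mathcal A}$.

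# Appendix

## A Proofs

### A.1 Proof of Theorem 4.3

Let $v=w_\theta-w_0$ and $d=\|v\|$. Differentiating (1) gives the identity

$$
\nabla J_\theta(w_\theta)-(1-\theta)\nabla J_0(w_0)
=\lambda v+(1-\theta)\big[\nabla A(w_\theta)-\nabla A(w_0)\big]+\theta\big[\nabla K(w_\theta)+\lambda w_0\big]. \tag{A.1}
$$

The first bracket has norm at most $P_{\mathcal A}d$. The second has norm at most $C(2P_{\mathcal K}+\lambda)$, because $\|\nabla K(w_\theta)\|\le P_{\mathcal K}\|w_\theta-u\|\le2P_{\mathcal K}C$. The left side vanishes by (2), so

$$
\lambda d\le(1-\theta)P_{\mathcal A}d+\theta C(2P_{\mathcal K}+\lambda),\qquad\text{that is,}\qquad d\le\kappa C\theta.
$$

Next, since $\nabla A$ is $P_{\mathcal A}$-Lipschitz,

$$
|\alpha(\theta)-\alpha^*|=\left|\int_0^1\langle\nabla A(w_0+tv),v\rangle\,dt\right|
\le|\langle\nabla A(w_0),v\rangle|+\frac{P_{\mathcal A}}{2}d^2. \tag{A.2}
$$

By (2), $\nabla A(w_0)=-\lambda w_0$, so the first term on the right is at most $\lambda Cd$. Substituting $d\le\kappa C\theta$ gives (3). $\qquad\blacksquare$

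### A.2 Proof of Corollary 4.4

Condition (4) gives $\lambda>P\ge(1-\theta)P_{\mathcal A}$. Thus Thm. 4.3 applies with $\kappa\le\bar\kappa$, which proves the first claim. If $\Delta$ is real, it satisfies

$$
(\lambda-P)\Delta=F\Delta^2+\theta C(2P_{\mathcal K}+\lambda).
$$

Hence $\Delta\ge\bar\kappa C\theta\ge\kappa C\theta$, and (3) implies (5). $\qquad\blacksquare$

### A.3 Proof of Proposition 4.5

Keep $v$ and $d$ as above, and put $\mu=\lambda-(1-\theta)P_{\mathcal A}\in(0,\lambda]$ and $\rho=\kappa C\theta$. The identity (A.1), the bounds on its brackets, and (A.2) did not use (2).

The segment from $w_0$ to $w_\theta$ lies in $\mathcal B$, so local minimality at its two ends gives

$$
s:=\langle\nabla J_0(w_0),v\rangle\ge0,\qquad\langle\nabla J_\theta(w_\theta),v\rangle\le0.
$$

Take the inner product of (A.1) with $v$. The left side is at most $-(1-\theta)s$. By Cauchy–Schwarz, the right side is at least $\mu d^2-\theta C(2P_{\mathcal K}+\lambda)d=\mu d(d-\rho)$. Therefore

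$$
0\le(1-\theta)s\le\mu d(\rho-d)\le\frac{\lambda\rho^2}{4}.
$$

This forces $d\le\rho$. Together with $s\le gd$, it also shows that $s$ is at most (6). Finally,

$$
|\langle\nabla A(w_0),v\rangle|=|s-\lambda\langle w_0,v\rangle|\le s+\lambda Cd,
$$

and (A.2) gives the claim. $\qquad\blacksquare$
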